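\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mise}{\mathrm{MISE}}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\jx}{\langle\xi\rangle}

\title{SD-KDE in Fourier Space: A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that score-debiased kernel density estimation (SD-KDE) with the exact score has mean integrated squared error $\bigo{n^{-8/(d+8)}}$, a theorem of Epstein et al.
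In Fourier space, the score step multiplies the density by $1+a$ and the kernel multiplies it by $1-a$, to first order in $a=h^2|\xi|^2/2$.
One integration-by-parts identity controls the remainder on all of $\R^d$.
The kernel is never differentiated, the score step is never inverted, and no term of order $h^3$ arises.
The same formulas give lower bounds that justify the choice of bandwidth and step size.
\end{abstract}

\section{Introduction}

A kernel density estimate \citep{rosenblatt,parzen} places a bump of width $h$ at each of $n$ observations in $\R^d$. The resulting blur causes a bias of order $h^2$, which limits the mean integrated squared error (MISE) to order $n^{-4/(d+4)}$ \citep{silverman}.

The blur can be offset by first moving the observations toward regions of higher density. This idea appears in the variable-location estimator of \citet{samiuddin} and in data sharpening \citep{choi,hall}. In SD-KDE \citep{sdkde}, the displacement is a multiple of the score $s=\nabla\log p$. The main theorem of that paper states that a step of size $h^2/2$ along the exact score improves the MISE to $\bigo{n^{-8/(d+8)}}$.

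The original proof expands the kernel, the score and the density, multiplies the expansions, and evaluates seven terms. It then appeals to a standard symmetry argument to remove the terms of order $h^3$. The variance needs its own expansion, and the remainders are estimated at a fixed point, whereas the MISE integrates them over $\R^d$.

For the Gaussian kernel, \citet[Section~5]{flash} explain the cancellation in a few lines, by composing the heat semigroup with a transport step. Their calculation, offered as intuition, takes for granted that a step of size $\delta$ turns $p$ into $p-\delta\Delta p+\bigo{\delta^2}$. Controlling this remainder in $L^2$ is the real difficulty, and the theorem can fail even for an analytic $p$ with Gaussian tails (Section~\ref{sec:examples}). We keep their separation of shifting from smoothing and carry it out with characteristic functions, as \citet{hyvarinen} and \citet{beyler} did for a related denoising problem.

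This note contributes the following:
\begin{enumerate}
\item A complete proof of the rate from an exact variance formula, two one-variable Taylor expansions and one integration-by-parts identity (Section~\ref{sec:rate}). It applies to discontinuous kernels and to scores that are not Lipschitz.
\item Lower bounds showing in what sense $h\asymp n^{-1/(d+8)}$ and $\delta=h^2/2$ are optimal (Section~\ref{sec:opt}). The original argument obtains these values by balancing upper bounds.
\end{enumerate}

\section{Method and Theoretical Results}

\begin{algorithm}[h]
\caption{SD-KDE \citep{sdkde}}
\label{alg}
\begin{algorithmic}[1]
\Require Sample $X_1,\dots,X_n$, vector field $\hat s$, kernel $K$, bandwidth $h>0$, step size $\delta$
\State Shift: $Y_i\gets X_i+\delta\hat s(X_i)$
\State Smooth: $\hat p(x)\gets\frac1n\sum_{i=1}^nK_h(x-Y_i)$, where $K_h(x)=h^{-d}K(x/h)$
\end{algorithmic}
\end{algorithm}

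\citet{sdkde} assume a smooth density and a symmetric kernel with identity covariance, and leave integrability implicit. We spell out these hypotheses as follows.
\begin{itemize}
\item[(P)] The density $p$ is positive and $C^\infty$ on $\R^d$. The score $s=\nabla\log p$ and each of its derivatives have finite moments of all orders under $p$.
\item[(K)] The kernel $K\in L^2(\R^d)$ is even, with $\int K=1$, $\int uu^\top K(u)\,du=I$ and $\int|u|^4|K(u)|\,du<\infty$.
\end{itemize}

\begin{theorem}[Rate, bandwidth and step size for Algorithm~\ref{alg}]
\label{thm}
Assume \textup{(P)} and \textup{(K)}. Run Algorithm~\ref{alg} with $\hat s=s$ on an i.i.d.\ sample from $p$, and let $\mise=\E\norm{\hat p-p}_2^2$. There are constants $C,c,h_0>0$, depending only on $p$ and $K$, such that the following hold.
\begin{enumerate}
\item[\textup{(a)}] If $\delta=h^2/2$ and $h\le1$, then
\[
\mise\le Ch^8+\frac{\norm{K}_2^2}{nh^d}.
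\]
In particular, $h\asymp n^{-1/(d+8)}$ gives $\mise=\bigo{n^{-8/(d+8)}}$.
\item[\textup{(b)}] If $\delta=h^2/2$ and $h\le h_0$, then $\mise\ge c\left(h^8+\frac1{nh^d}\right)$. Hence no such bandwidth improves on the rate in \textup{(a)}, and only $h\asymp n^{-1/(d+8)}$ attains it.
\item[\textup{(c)}] If deterministic sequences $h_n,\delta_n\to0$ give $\mise=\bigo{n^{-8/(d+8)}}$, then $\delta_n=h_n^2/2+\bigo{h_n^4}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. It also yields Corollary~1 of \citet{sdkde}, with the remainder measured in $L^2$.

\begin{corollary}
\label{cor}
Assume \textup{(P)} and \textup{(K)}. Let $\hat s$ be a fixed $C^\infty$ vector field which, together with each of its derivatives, has finite moments of all orders under $p$. For $\delta=h^2/2$ and $h\le 1$,
\[
\norm{\E\hat p-p+\frac{h^2}{2}\,\nabla\cdot\bigl(p\,(\hat s-s)\bigr)}_2=\bigo{h^4}.
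\]
\end{corollary}

\paragraph{Discussion.}
Condition (K) involves no derivatives, so it admits the Epanechnikov and uniform kernels as well as the Gaussian. For nonnegative kernels its integrability requirements are necessary, and some condition on the score is necessary too (Section~\ref{sec:examples}). Section~\ref{sec:more} treats two other readings of ``smooth'': densities that may vanish, and densities with only four derivatives.

\section{Examples}
\label{sec:examples}

These examples explain the form of Theorem~\ref{thm}. The proof does not use them.

\paragraph{Densities that are covered.}
For a finite mixture of nondegenerate Gaussians, each ratio $\partial^\alpha p/p$ grows at most polynomially. The derivatives of $\log p$ are polynomials in these ratios, so (P) holds. It also holds for Student and Cauchy densities, where $s$ and its derivatives are bounded. It holds for $p\propto e^{-|x|^4}$ as well, although there $x\mapsto x+\delta s(x)$ is not injective for any $\delta>0$.

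\paragraph{A condition on the score is needed.}
Let $p(x)=x^2e^{-x^2/2}/\sqrt{2\pi}$ on $\R$, let $K$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\delta=h^2/2<1$. The score $2/x-x$ has infinite third moment. Every shifted point satisfies
\[
|Y_i|=(1-\delta)|X_i|+h^2/|X_i|\ge2h\sqrt{1-\delta}.
\]
For small $h$, therefore, $\hat p$ vanishes on $[-h/4,h/4]$, and $\mise\ge\int_{-h/4}^{h/4}p^2\asymp h^5$. At $h=n^{-1/9}$ this is $n^{-5/9}$, which is much larger than $n^{-8/9}$.

\paragraph{The conditions on the kernel are needed.}
Assume (P), $K\ge0$ and $\delta=h^2/2$. If $K\notin L^2$, the MISE is infinite. Suppose instead that only the fourth-moment condition fails. Then $\int(\xi\cdot u)^4K(u)\,du=\infty$ for all $\xi$ outside a proper subspace. For these $\xi$, Fatou's lemma shows that
\[
r_h(\xi)=\int\Bigl(\cos(h\xi\cdot u)-1+\tfrac12(h\xi\cdot u)^2\Bigr)K(u)\,du
\]
satisfies $r_h(\xi)/h^4\to\infty$ as $h\to0$. By \eqref{eq:b} and \eqref{eq:shift} below, the Fourier transform of the bias at a fixed $\xi$ is $r_h\varphi_\delta+\bigo{h^4}$, and $\varphi_\delta\to\varphi\ne0$ near the origin. By Fatou's lemma again, $\norm{\E\hat p-p}_2/h^4\to\infty$.

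\paragraph{The step size cannot be optimal beyond leading order.}
Let $p$ and $K$ be standard Gaussian, and take $\delta=1-\sqrt{1-h^2}=h^2/2+\bigo{h^4}$. Then $\E\hat p$ is the centered Gaussian density with covariance $((1-\delta)^2+h^2)I=I$. The bias is zero, and a slowly shrinking $h$ beats $n^{-8/(d+8)}$. (\citet[Section~3.1]{beyler} make a similar computation for denoising.) Thus ``optimal'' cannot mean a minimum over all pairs $(h,\delta)$ for each $p$, which is why we state it as (b) and (c).

\section{Proof of Theorem~\ref{thm}}
\label{sec:proof}

Write $\jx=1+|\xi|$. The constants in $\lesssim$ and $\mathcal O$ do not depend on $n,h,\delta,t$ or $\xi$. For integrable $w$, define
\[
F_tw(\xi)=\int w(x)\,e^{i\xi\cdot(x+ts(x))}\,dx .
\]
Then $F_0$ is the Fourier transform, and $\varphi_t=F_tp$ is the characteristic function of $X+ts(X)$ for $X\sim p$. Put $\varphi=\varphi_0$ and $k=F_0K$.

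\subsection{The Rate}
\label{sec:rate}

\begin{proof}[Proof of \textup{(a)}]
The estimate $\hat p$ is an average of $n$ i.i.d.\ translates of $K_h$, and translation preserves the $L^2$ norm. Hence
\begin{equation}
\label{eq:mise}
\mise=\norm{\E\hat p-p}_2^2+\frac1n\Bigl(h^{-d}\norm{K}_2^2-\norm{\E\hat p}_2^2\Bigr).
\end{equation}
By Plancherel's theorem,
\begin{equation}
\label{eq:b}
\norm{\E\hat p-p}_2^2=(2\pi)^{-d}\norm{b}_2^2,\qquad\text{where}\quad b(\xi)=k(h\xi)\,\varphi_\delta(\xi)-\varphi(\xi).
\end{equation}
It remains to show that $\norm{b}_2\lesssim h^4$.

\medskip\noindent\textbf{Step 1: cancellation.}
Since $K$ is even and $|\cos z-1+z^2/2|\le z^4/24$,
\begin{equation}
\label{eq:kernel}
k(h\xi)=1-\tfrac{h^2}{2}|\xi|^2+\bigo{h^4|\xi|^4}.
\end{equation}
Since $ps=\nabla p$, the derivative of $\varphi_t$ at $t=0$ is $i\xi\cdot F_0(\nabla p)=|\xi|^2\varphi$. Taylor's formula in $t$ gives
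\begin{equation}
\label{eq:shift}
\varphi_\delta=(1+\delta|\xi|^2)\,\varphi+R,\qquad
R=-\sum_{j,l}\xi_j\xi_l\int_0^\delta(\delta-t)\,F_t(ps_js_l)\,dt .
\end{equation}
Now let $\delta=h^2/2$ and $a=\delta|\xi|^2$. Then $k(h\xi)(1+a)=1+\bigo{a^2}$. For $a\le1$ this follows from \eqref{eq:kernel} and $(1-a)(1+a)=1-a^2$, and for $a>1$ it holds because $k$ is bounded. Therefore
\begin{equation}
\label{eq:cancel}
b=k(h\xi)\,R+\bigo{\delta^2|\xi|^4|\varphi|}.
\end{equation}

\medskip\noindent\textbf{Step 2: decay in $\xi$.}
Let $\W$ consist of the functions $pQ$, where $Q$ is a polynomial in the components of $s$ and their derivatives. These functions are integrable by (P) and H\"older's inequality, and $\W$ is closed under differentiation because $\partial_jp=ps_j$. We claim that for each $w\in\W$ and each integer $m\ge0$,
\begin{equation}
\label{eq:decay}
|F_tw(\xi)|\le C_{w,m}\bigl(\jx^{-1}+|t|\bigr)^m .
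\end{equation}
If $m=0$ or $|\xi|\le1$, this follows from $|F_tw|\le\norm{w}_1$. Otherwise let $v=\xi/|\xi|$. The function $we^{i\xi\cdot(x+ts)}$ and its gradient are integrable, so its derivative in the direction $v$ has integral zero. After division by $i|\xi|$, this reads
\[
F_tw=\frac{i}{|\xi|}\sum_jv_j\,F_t(\partial_jw)-t\sum_{j,l}v_jv_l\,F_t(w\,\partial_js_l).
\]
The functions $\partial_jw$ and $w\,\partial_js_l$ lie in $\W$, and $|\xi|^{-1}\le2\jx^{-1}$. So \eqref{eq:decay} follows by induction on $m$.

\medskip\noindent\textbf{Step 3: integration.}
Where $\delta\le\jx^{-1}$, apply \eqref{eq:decay} with $m=d+4$ to $\varphi$ and to the integrand of $R$. Then \eqref{eq:cancel} gives $|b|\lesssim\delta^2\jx^{-d}$. Where $\delta>\jx^{-1}$, apply \eqref{eq:decay} with $m=d+2$ to get $|\varphi_\delta|\lesssim\delta^{d+2}$ and $|\varphi|\lesssim\delta^2\jx^{-d}$, and use the definition of $b$. In both cases,
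\[
|b(\xi)|\lesssim\delta^2\jx^{-d}+\delta^{d+2}|k(h\xi)| .
\]
Both $\jx^{-d}$ and $k$ are square integrable, so $\norm{b}_2\lesssim\delta^2+\delta^{d+2}h^{-d/2}\lesssim h^4$.
\end{proof}

\subsection{Optimality}
\label{sec:opt}

We first note a consequence of \eqref{eq:mise}. If $\norm{b}_2$ stays bounded, then so does $\norm{\E\hat p}_2$, and the second term of \eqref{eq:mise} is $\gtrsim1/(nh^d)$ for small $h$.

\begin{proof}[Proof of \textup{(b)}]
We need only show that $\norm{b}_2\gtrsim\delta^2$ for small $h$. Fix $\xi$ and let $h\to0$. By \eqref{eq:shift}, \eqref{eq:cancel} and dominated convergence, there is a constant $C'$, independent of $\xi$, such that
\[
\liminf_{h\to0}\frac{|b(\xi)|}{\delta^2}\ge\frac12\Bigl|\E\bigl[(\xi\cdot s(X))^2e^{i\xi\cdot X}\bigr]\Bigr|-C'|\xi|^4 .
\]
The right side is continuous in $\xi$. At $\xi=(r,0,\dots,0)$ it equals $\frac12r^2\,\E[s_1(X)^2]+o(r^2)$ as $r\to0$. Here $\E[s_1(X)^2]>0$, because a density cannot be constant in $x_1$. The right side is thus positive on an open set, and Fatou's lemma gives $\liminf_{h\to0}\norm{b}_2/\delta^2>0$.
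\end{proof}

\begin{proof}[Proof of \textup{(c)}]
We drop the index $n$ and allow constants to depend on the sequences. The hypothesis gives $1/(nh^d)\lesssim n^{-8/(d+8)}$, that is, $h\gtrsim n^{-1/(d+8)}$. Hence $\norm{b}_2\lesssim n^{-4/(d+8)}\lesssim h^4$. Formulas \eqref{eq:kernel} and \eqref{eq:shift} hold for any step size, with $|R|\le\frac12\delta^2|\xi|^2\,\E|s(X)|^2$. On the ball $|\xi|\le1$ they give
\[
b=\bigl(\delta-\tfrac{h^2}{2}\bigr)|\xi|^2\varphi+\bigo{h^4+\delta^2}.
\]
Since $\varphi$ is nonzero near the origin, taking $L^2$ norms over the ball yields $|\delta-h^2/2|\lesssim h^4+\delta^2$. As $\delta\to0$, this forces $\delta=\bigo{h^2}$, and then $\delta=h^2/2+\bigo{h^4}$.
\end{proof}

\subsection{Inexact Scores}

\begin{proof}[Proof of Corollary~\ref{cor}]
Define $F_t$ and $R$ with $\hat s$ in place of $s$, and let $Q$ also depend on the components of $\hat s$ and their derivatives. Step~2 is unchanged. Put $g=-\nabla\cdot(p(\hat s-s))\in\W$. The derivative of $\varphi_t$ at $0$ is now $i\xi\cdot F_0(p\hat s)=|\xi|^2\varphi+F_0g$, so \eqref{eq:cancel} gains the term $\delta k(h\xi)F_0g$. Repeat Step~3 for $b-\delta F_0g$. The extra term is $\delta(k(h\xi)-1)F_0g$ where $\delta\le\jx^{-1}$, and $-\delta F_0g$ elsewhere. Both are $\bigo{\delta^2\jx^{-d}}$, by \eqref{eq:decay} and the bound $|k(h\xi)-1|\lesssim\delta|\xi|^2$. Thus $\norm{b-\delta F_0g}_2\lesssim h^4$, and Plancherel's theorem finishes the proof.
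\end{proof}

\section{Additional Discussion}
\label{sec:more}

\paragraph{Connections to half-denoising.}
\citet{hyvarinen} studies the two operations in the opposite order: add Gaussian noise of variance $\sigma^2$, then step $\sigma^2/2$ along the score of the noisy density. He expands the characteristic function and finds an error of order $\sigma^4$. \citet[Proposition~1]{beyler} bound this error by a multiple of $\sigma^4(|\xi|^2+|\xi|^4)$. Step~1 is the counterpart of their calculation. A bound that grows with $\xi$ cannot be inserted into Plancherel's theorem, and Step~2 supplies the missing decay.

\paragraph{Connections to classical methods.}
Fourier analysis of the MISE goes back at least to \citet{watson}. The evaluation of $\partial_t\varphi_t$ at $0$ is an instance of Stein's identity. Step~2 is a variant of the non-stationary phase argument \citep[Chapter~VIII]{stein}. The usual version divides by the gradient of the phase, which can vanish here. We divide by $|\xi|$ and keep the remaining term, which carries a small factor $t$, so the shift need not be invertible. The data-sharpening results of \citet{choi} and \citet{hall}, and the recent interior MISE bound of \citet{yen}, concern the harder setting in which the shift is estimated from the sample.

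\paragraph{Densities that vanish.}
Positivity can be dropped from (P), which admits densities such as $p\propto e^{-1/(1-|x|^2)}$ on the unit ball. Take all integrals over $\{p>0\}$, and note that $\nabla p=0$ elsewhere. Only integration by parts needs a further justification. Multiply $w$ by $\chi(p/\varepsilon)$, where $\chi$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The gradient of this cutoff is $\bigo{|s|\,\mathbf 1_{\{p\le2\varepsilon\}}}$. Since $|w||s|$ is integrable, its contribution tends to zero with $\varepsilon$.

\paragraph{Four derivatives suffice for Lipschitz scores.}
In place of (P), suppose that $\log p\in C^4(\R^d)$ has bounded derivatives of orders two to four, and that $(1+|s|)^4p\in L^1\cap L^2$. Then $p$ lies in the Sobolev space $H^4$, and $ps_js_l\in H^2$. For small $t$, the map $x\mapsto x+ts(x)$ is uniformly bi-Lipschitz, and its inverse $V_t$ has uniformly bounded derivatives of orders one to three. A change of variables gives $F_tw=F_0[(w\circ V_t)\det\nabla V_t]$, so $\norm{|\xi|^2F_tw}_2\lesssim\norm{w}_{H^2}$ by the chain rule. Hence $\norm{R}_2\lesssim\delta^2$, and \eqref{eq:cancel} gives $\norm{b}_2\lesssim h^4$ for small $h$. This replaces Steps~2 and~3, and the rest of the proof of Theorem~\ref{thm} is unchanged.

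\section{Conclusion}

The rate of SD-KDE comes from two facts. Shifting the data leaves the leading term of the integrated variance unchanged, and at $\delta=h^2/2$ the shift and the kernel have opposite first-order effects on the characteristic function. The decay estimate \eqref{eq:decay} turns the second fact into an $L^2$ bound.

\paragraph{Limitations.}
Like the original theorem, Theorem~\ref{thm} assumes the exact score. Corollary~\ref{cor} allows a fixed inexact score, but not one fitted to the same sample. The proof uses finitely many of the derivatives and moments in (P), but their number grows with $d$, and we have not tracked how the constants depend on the dimension.

\end{document}
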